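# Hardness of Tracking the Duality Gap of the Mean Field Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean field Langevin dynamics minimizes a convex objective, and it converges exponentially fast under a uniform log-Sobolev inequality. Nitanda, Wu and Suzuki (2022), who proved this, proposed to monitor convergence through the duality gap. We show that their assumptions do not make this gap tractable. Let $\kappa$ be the ratio of the smoothness constant to the log-Sobolev constant. For two-layer tanh networks with polynomially bounded $\kappa$, it is NP-hard to decide whether, at a given time, the duality gap is nearly zero or the optimality gap is still large. Under the exponential time hypothesis, the problem requires time $\kappa^{\Omega(\kappa)}$. The construction also gives an unconditional bound: in dimension four, a network can need width $\kappa^{\Omega(\kappa)}$ to follow its mean field limit to constant accuracy. This is sharp up to the constant in the exponent, although polynomial width suffices to reach the optimum.

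## 1 INTRODUCTION

A two-layer network $h_\Theta(x)=\frac1M\sum_{r=1}^M h_{\theta_r}(x)$ becomes $h_q(x)=\mathbb E_{\theta\sim q}[h_\theta(x)]$ as its width $M$ grows. In this limit, noisy gradient flow becomes the *mean field Langevin dynamics* $(q_t)_{t\ge0}$, which minimizes a convex, entropy-regularized risk.

Nitanda et al. (2022) and Chizat (2022) proved that this dynamics converges exponentially fast when the *proximal Gibbs distributions* $p_q$ satisfy a uniform log-Sobolev inequality (LSI). The first paper also identified the duality gap with a multiple of $\mathrm{KL}(q_t\|p_{q_t})$, and proposed to evaluate it in order to observe convergence without knowing the optimal value. It noted that the available bound on the finite-width error grows exponentially in time, and asked when this growth can be avoided.

Later work showed that polynomial width suffices for *reaching the optimum* when the LSI constant is inverse polynomial. We ask whether the *trajectory* $q_t$, and its duality gap, can be followed at a similar cost. For a linear objective the neurons are independent, so a few of them suffice to follow the predictions. We show that a convex interaction through a single training input changes the answer.

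### 1.1 Contributions

Our examples are explicit tanh networks trained with the Huber loss from a Gaussian initialization. They satisfy the convexity and uniform LSI assumptions of Nitanda et al. (2022).

- We convert a 3-CNF formula in $m$ variables into training problems with $\kappa=O(K)$, for a free parameter $K$. If the formula is unsatisfiable, the duality gap is nearly zero at time $O(m+\log K)$. Otherwise, on one of the problems, the optimality gap stays large until time $K\log K$, which is the order of the a priori bound (Theorem 1).
- Consequently, evaluating the duality gap along the dynamics is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient stopping rule finds the convergence time within a factor $\kappa^{1-\epsilon}$ (Corollary 1).
- On problems of size polynomial in $\kappa$, the worst-case width needed to follow the mean field predictions uniformly in time is $\kappa^{\Theta(\kappa)}$ (Theorem 2 and Proposition 3). Thus the exponential growth of the finite-width error can persist for a constant fraction of the guaranteed convergence time.

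### 1.2 Related Literature

**Finite-width approximation.** Classical coupling bounds grow exponentially in time (Sznitman, 1991; Mei et al., 2018). For convex objectives, Chen et al. (2022) obtained uniform-in-time estimates by combining these bounds with convergence of both systems to equilibrium. Suzuki et al. (2023), Nitanda (2024) and Nitanda et al. (2025) sharpened the comparison with the optimum. The last of these gives an $O(1/M)$ error free of the LSI constant, plus a term that decays in time. Theorem 2 shows that before this term has decayed, the exponential factor is unavoidable.

**Convergence diagnostics and lower bounds.** The duality gap was used further by Nitanda et al. (2023), and Chazal et al. (2025) proposed another computable measure of suboptimality. The closest hardness result is due to Bhatnagar et al. (2011). For Markov chains with a promised polynomial mixing time, they showed that testing convergence from a given start is SZK-hard and lies in $\mathrm{AM}\cap\mathrm{coAM}$. Their coNP-hardness result concerns the worst start. We obtain NP-hardness from a given start, by using the nonlinearity. Zhou and Suzuki (2026) proved an $\Omega(\kappa)$ query lower bound for sampling under an LSI. Mourrat and Pillaud-Vivien (2026) constructed oscillating solutions of the mean field descent-ascent flow. We know of no earlier lower bound that is superpolynomial in $\kappa$ for the trajectory of the convex dynamics.

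**Sources of the construction.** The use of nonlinear evolutions to amplify exponentially rare events appears in Arora et al. (1994) and Abrams and Lloyd (1998). Our amplifier adapts *dispersal-induced growth* from ecology, in which populations that would each die out can grow when coupled by migration in a periodic environment (Jansen and Yoshimura, 1998; Katriel, 2022). Here the convex loss plays the role of migration. It acts only on means, so the mean grows while the spread of the neurons stays bounded.

### 1.3 Notations

The letters $c,C$ denote positive universal constants, and $\mathrm{poly}(K)$ means at most $K^C$. The integer $K$ always exceeds a large universal constant $K_0$. The norm $\|f\|_{C^2}$ is the supremum over the whole space of $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|_{\rm op}$. We write $W_1$ for the 1-Wasserstein distance. A measure $\pi$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathrm{Ent}_\pi(g^2)\le\frac2\alpha\mathbb E_\pi\|\nabla g\|^2$ for all locally Lipschitz $g$. Standard inequalities are collected in Appendix A.1.

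## 2 PRELIMINARIES

### 2.1 Problem Setup

An input is a pair $x=(\bar x,\beta)\in\mathbb R^d\times\mathbb R$, and the neuron is $h_\theta(x)=\tanh(\langle\theta,\bar x\rangle+\beta)$. The loss $\ell(z,y)$ is the Huber loss, whose derivative $\partial_z\ell$ is $z-y$ clipped to $[-1,1]$. The objective is

$$
\mathcal L(q)=\frac1n\sum_{i=1}^n\ell(h_q(x_i),y_i)+\frac\lambda2\mathbb E_q\|\theta\|^2+\lambda\mathbb E_q[\log q],
$$

with minimizer $q_*$. The proximal Gibbs distribution is $p_q\propto e^{-V_q}$, where

$$
V_q(\theta)=\frac12\|\theta\|^2+\frac1{n\lambda}\sum_{i=1}^n g_{q,i}\,h_\theta(x_i),\qquad g_{q,i}=\partial_z\ell(h_q(x_i),y_i).
$$

Let $\mathcal D$ be the Fenchel dual objective of Nitanda et al. (2022). We measure both gaps in units of $\lambda$:

$$
\Delta(q)=\frac{\mathcal L(q)-\mathcal L(q_*)}\lambda,\qquad G(q)=\frac{\mathcal L(q)-\mathcal D(g_q)}\lambda .
$$

Proposition 1 and Theorem 3 of that paper state that

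$$
\mathrm{KL}(q\|q_*)\le\Delta(q)\le G(q)=\mathrm{KL}(q\|p_q).\tag{1}
$$

**Definition 1.** An *instance* consists of the training data, $\lambda$, and a Gaussian $q_0$ with diagonal covariance, all given by rationals. Its *size* is the maximum of its bit length, $1/\lambda$, the norms $\|x_i\|$, $\mathbb E_{q_0}\|\theta\|^2$ and $\Delta(q_0)$. It has *condition number* $\kappa=L/\alpha$, where $L\ge1\ge\alpha$, if every $p_q$ satisfies $\mathrm{LSI}(\alpha)$ and

$$
\|\nabla V_q(\theta)-\nabla V_{q'}(\theta')\|\le L\big(\|\theta-\theta'\|+W_1(q,q')\big)
$$

for all $\theta,\theta',q,q'$. Algorithms may be given $L$ and $\alpha$.

### 2.2 Optimization Dynamics

With time measured in units of $1/\lambda$, the mean field Langevin dynamics is

$$
\mathrm d\theta_t=-\nabla V_{q_t}(\theta_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad q_t=\mathrm{Law}(\theta_t).\tag{2}
$$

By Theorem 1 of Nitanda et al. (2022) and its proof, $\Delta(q_t)$ is nonincreasing and

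$$
\Delta(q_t)\le e^{-2\alpha t}\Delta(q_0).\tag{3}
$$

The width-$M$ system $\Theta_t$ starts from $q_0^{\otimes M}$. Each of its neurons follows (2) with independent noise, and with $q_t$ replaced by the empirical measure.

### 2.3 A Family of Mean Field Neural Networks

Let $\Phi$ be a 3-CNF formula in $m\le\frac12K\log K$ variables, without repeated clauses. It has at most $K^4$ clauses. Set

$$
R=K^{20},\quad \delta=R^{-3},\quad S=R^6,\quad \bar k=m+\lceil28\log_2K\rceil,\quad T=\Big\lceil\frac{\bar k+4}{\log K}\Big\rceil,\quad t_K=\lfloor K\log K\rfloor .
$$

Then $T\le K$ and $\bar k+4\le t_K$. We build one instance for each $k\in\{1,\dots,\bar k\}$.

The parameter is $\theta=(\tau,o,\xi,z)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^3$. The coordinate $\tau$ is a clock. The signs of $\xi$ form a random assignment, and $o$ detects whether it satisfies $\Phi$. The pair $(z_1,z_2)$ amplifies this signal for $k$ periods, and the slow coordinate $z_3$ stores the result.

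**The amplifier.** Fix an explicit smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. Let $\chi(t)=\psi(2-|t|)$ and $J(t)=\psi(2t)\psi(2-2t)$. For an integer $A$, put

$$
a(t)=1-A\sum_{j=0}^{k-1}J'(t-3-j),\qquad
\mathsf M(t)=\begin{pmatrix}-a(t)-\frac14&\frac14\\[2pt] \frac14&-\frac54\end{pmatrix}.
$$

Let $\Pi(t,s)$ be the solution matrix of $\dot w=\mathsf M(t)w$. It is entrywise nonnegative for $t\ge s$.

Let $P=\Pi(4,3)$. On $[3,4]$, substitute $w_1=e^{AJ(t-3)}\tilde w_1$ and factor out $e^{-5t/4}$. The resulting Picard series has nonnegative terms. It shows that $P$ has positive entries and that

$$
P_{22}\ge\frac{e^{-5/4}}{16}\iint_{0<s<t<1}e^{A(J(t)-J(s))}\,\mathrm ds\,\mathrm dt .
$$

The right side tends to infinity with $A$. Fix a universal $A$ for which the Perron eigenvalue $\Lambda$ of $P$ is at least $2$.

Outside $[3,3+k]$, the matrix $\mathsf M$ is constant, symmetric and negative definite. Hence, with $\Lambda_t=\Lambda^{\min\{(t-3)_+,\,k\}}$,

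$$
\|\Pi(t,s)\|\le C\Lambda_t/\Lambda_s,\qquad e^{-\int_s^ta}\le Ce^{-(t-s)}\qquad(0\le s\le t).\tag{4}
$$

The second bound says that an individual neuron is stable, although the coupled system grows.

**An ideal potential.** Define

$$
\rho(t)=(\psi+\psi')(t)\,\psi(3-t),\qquad \varrho(t)=\psi(2-t)\chi(t/R),\qquad
N_\Phi(\xi)=\sum_{\text{clauses}}\ \prod_{\text{literals}}\varrho(\pm\xi_i/S),
$$

where the sign is the polarity of the literal. Thus $N_\Phi$ is a smooth count of violated clauses. For $\tau>0$, let $\vartheta=T\log(KS/\tau)$ be the reading of the clock, and set

$$
W(\theta)=\tfrac12\big(a(\vartheta)-1\big)z_1^2\,\chi(z_1/R)-RK^2\rho(\vartheta)\,o\,\chi(o/R^2)\big(1-N_\Phi(\xi)\big).
$$

Set $W=0$ for $\tau\le0$. Then $W$ is smooth and supported in $\{S\le\tau\le KS\}$. Each derivative in $\tau$ or $\xi$ contributes a factor of at most $CK/S$, so

$$
|W|\le R^4,\qquad\|\nabla W\|\le R^2,\qquad\|\nabla_{\tau,\xi}W\|\le 1/R,\qquad\|\nabla^2W\|_{\rm op}\le C.\tag{5}
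$$

For $r\ge1$, let $U_r(t)=(1-\frac1r)\int_t^\infty s\,\chi(\frac s{2KS})\,\mathrm ds$. This function is even and compactly supported. The second derivative of $t^2/2+U_r(t)$ lies in $[1/r,C]$, and equals $1/r$ for $|t|\le2KS$. The ideal potential is

$$
V^\circ(\theta)=\tfrac12\|\theta\|^2+U_T(\tau)+U_K(z_3)+W(\theta).
$$

It is invariant under the reflection $\iota:z\mapsto-z$.

**The training set.** The following lemma is proved in Appendix B. It is a quantitative form of approximation on the whole space (cf. Ito, 1992).

**Lemma 1.** *Let $f:\mathbb R^r\to\mathbb R$, $r\le5$, be supported in $[-X,X]^r$, with all derivatives of order at most $8$ bounded by $X\ge2$. Suppose $f$ can be evaluated to accuracy $\eta$ in time $\mathrm{poly}(X/\eta)$. For every integer $1/\nu\ge X^C$, one can compute in time $\mathrm{poly}(1/\nu)$ a function $\tilde f=\nu\sum_i\pm h_\theta(x_i)$, with rational $x_i$ of norm $\mathrm{poly}(X)$, such that $\|f-\tilde f\|_{C^2}\le1/X$.*

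The function $V^\circ-\frac12\|\theta\|^2$ is a sum of at most $K^4+4$ terms. Each is compactly supported in the at most five variables on which it depends. Apply Lemma 1 to each term with $X=\mathrm{poly}(K)$, and average the sum with its reflection. This gives

$$
V^{\rm s}=\tfrac12\|\theta\|^2+\nu\sum_i\pm h_\theta(x_i),\qquad V^{\rm s}\circ\iota=V^{\rm s},\qquad\|V^{\rm s}-V^\circ\|_{C^2}\le\delta,
$$

where $1/\nu=\mathrm{poly}(K)$ is an integer. The accuracy is only polynomial, but the symmetry is exact.

Let $v=(\frac12,-\frac12,K^{-5})$, viewed as a vector in the $z$ coordinates. The training set consists of:

- the inputs $x_i$ above, with label $-2$ for the sign $+$ and label $2$ for the sign $-$;
- $1/\nu$ copies of the *source* input $((e_o+e_{z_1})/R,\,-K^2)$, with label $2$;
- $1/(\nu\delta^2)$ copies of the input $(\delta v,0)$, with label $0$.

Set $\lambda=1/(n\nu)$. Since $|h_q|\le1$, the labels $\mp2$ give $g_{q,i}=\pm1$, and the label $0$ gives $g_{q,i}=h_q(x_i)$. Therefore

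$$
V_q=V^{\rm s}-\tanh\Big(\frac{o+z_1}R-K^2\Big)+u(q)\,\varphi,\qquad \varphi(\theta)=\frac{\tanh(\delta\langle v,z\rangle)}\delta,\quad u(q)=\mathbb E_q\varphi.\tag{6}
$$

Under $q_0$ the coordinates are independent, with

$$
\tau\sim\mathcal N(KS,1),\quad \xi_i\sim\mathcal N(0,K^4S^2),\quad o,z_2\sim\mathcal N(0,1),\quad z_1\sim\mathcal N(s_0,1),\quad z_3\sim\mathcal N(0,K),
$$

and $s_0=0$. Let $p_\Phi$ be the fraction of assignments that satisfy $\Phi$.

**The bare instance.** We also use a four-dimensional variant, in which $m$ is just a parameter. Delete $o$, $\xi$, the second term of $W$ and the source input, and set $s_0=2^{-m}$. Section 3 applies to both variants. In the bare case, $p_\Phi$ and all source terms are read as zero.

## 3 ANALYSIS OF THE DYNAMICS

### 3.1 Basic Properties and Conditioning

Let $\gamma=\mathcal N(0,\Sigma)$, where $\Sigma$ is diagonal with entry $T$ for $\tau$, $K$ for $z_3$, and $1$ elsewhere. The next proposition shows that $\kappa=O(K)$ and that this Gaussian is nearly optimal.

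**Proposition 1.** *Every instance above has the following properties.*

1. *One may take $L=C$ and $\alpha=c/K$.*
2. *For every $q$ with finite entropy and second moment,*
$$
G(q)\le\mathrm{KL}(q\|\gamma)+2u(q)^2+C\delta+\mathbb E_q\big[(\|\theta\|^2+R^4)\mathbf 1\{\max(|\tau|,|z_3|)\ge S\}\big].\tag{7}
$$
3. *$G(\gamma)\le C\delta$, and the size of the instance is $\mathrm{poly}(K)$.*

*Proof.* (i) Since $|u(q)|\le1/\delta$ and $|\tanh''|\le1$, the Hessian of $u(q)\varphi$ lies between $-vv^\top$ and $vv^\top$. Also $\|\nabla\varphi\|\le1$, so $u$ is 1-Lipschitz in $W_1$. Together with (5) and (6), this gives $L\le C$.

Let $V_0=V^\circ-W+u(q)\varphi$ and $\pi_0\propto e^{-V_0}$. We have $vv^\top\preceq(v^\top\Sigma v)\Sigma^{-1}\preceq\frac34\Sigma^{-1}$. Hence $\nabla^2V_0\succeq\frac14\Sigma^{-1}$, and $\pi_0$ satisfies $\mathrm{LSI}(1/(4K))$.

Under $\pi_0$, the coordinate $\tau$ is independent of the others and has an even potential of curvature at least $1/K$. So $\pi_0(\tau\ge S)\le e^{-S^2/(2K)}\le e^{-R^{11}}$. By (5) and Lemma A in the appendix, adding $W$ costs at most a factor $21$ in the LSI constant. The rest of $V_q$ is bounded by $1+\delta$ and costs another constant factor.

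(ii) Up to an additive constant, $V_q=\frac12\theta^\top\Sigma^{-1}\theta+Q+u(q)\varphi$, where

$$
Q=Q_1+W+(V^{\rm s}-V^\circ)+Q_2,\qquad Q_2=-1-\tanh\Big(\frac{o+z_1}R-K^2\Big).
$$

The term $Q_1$ comes from the cutoffs in $U_T$ and $U_K$. It satisfies $0\le Q_1\le\|\theta\|^2$ and vanishes when $|\tau|,|z_3|\le2KS$. Also $-2\le Q_2\le0$, and $|Q_2|\le\delta$ when $o+z_1\le R$. Thus

$$
\mathbb E_\gamma e^{-2Q}\le e^{4\delta}+e^5\gamma(o+z_1>R)+e^{2R^4+5}\gamma(\tau\ge S)\le1+C\delta .
$$

Write $u=u(q)$. Under $\gamma$, the function $\varphi$ is an odd 1-Lipschitz function of a centered Gaussian of variance at most one, so $\mathbb E_\gamma e^{-2u\varphi}\le e^{2u^2}$. Now apply Cauchy–Schwarz to the last term of

$$
\mathrm{KL}(q\|p_q)=\mathrm{KL}(q\|\gamma)+\mathbb E_qQ+u^2+\log\mathbb E_\gamma e^{-Q-u\varphi},
$$

and use $Q\le Q_1+|W|+\delta$.

(iii) Apply (7) to $\gamma$ and to $q_0$, and use (1). The other bounds on the size hold by construction. ∎

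### 3.2 Amplification of a Rare Event

We first describe a single neuron in the symmetric potential. For a continuous path $\omega$ with $\omega_0=0$, let $\theta$ and $\zeta$ solve

$$
\theta_t=\theta_0-\int_0^t\nabla V^{\rm s}(\theta_s)\,\mathrm ds+\omega_t,\qquad
\zeta_t=z_0-\int_0^t\mathrm{diag}\big(a(s),1,\tfrac1K\big)\zeta_s\,\mathrm ds+\omega^z_t ,\tag{8}
$$

where $z_0$ and $\omega^z$ are the $z$ components of $\theta_0$ and $\omega$. Let $\mathcal G_t$ be the set of pairs $(\theta_0,\omega)$ for which

$$
|\tau_0-KS|,\quad |o_0|,\quad \|z_0\|_\infty,\quad \|\xi_0\|_\infty/S,\quad \sup_{s\le t}\|\omega_s\|_\infty
$$

are all at most $K^{14}$. Write $\sigma(\theta)=\mathrm{sech}^2(\frac{o+z_1}R-K^2)$. The next lemma is proved in Appendix A.2.

**Lemma 2.** *Let $t\le K^2$ and $(\theta_0,\omega)\in\mathcal G_t$. For all $s\le t$:*

1. *$|\tau_s-KSe^{-s/T}|\le CK^{14}$, $\ \|z_s\|\le CK^{14}$, and $\|z_s-\zeta_s\|\le CK^2\delta$.*
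2. *If the signs of $\xi_0$ falsify $\Phi$, then $\sigma(\theta_s)\le e^{-K^2}$.*
3. *If they satisfy $\Phi$, $\min_i|\xi_{0,i}|\ge25S$ and $s\in[1,2]$, then $\sigma(\theta_s)\ge\frac12$.*

By (6), the mean field process (2) solves (8) with

$$
\omega_t=\sqrt2B_t+\int_0^tb_s\,\mathrm ds,\qquad b_t=\frac{\sigma(\theta_t)}R(e_o+e_{z_1})-u_t\,\mathrm{sech}^2(\delta\langle v,z_t\rangle)\,v,\tag{9}
$$

where $u_t=u(q_t)$. The strength of the signal is

$$
f_*=s_0+p_\Phi/R+e^{-K^2}.
$$

This can be exponentially smaller than the approximation error $\delta$. The main point of the next proof is that, by symmetry, $\delta$ enters only as a *relative* error.

**Proposition 2.** *Suppose $f_*\Lambda^k\le\Lambda K^8$.*

1. *The process (9) lies in $\mathcal G_{K^2}$ with probability at least $1-e^{-K^3}$, and $|u_t|\le CK^2f_*\Lambda^k$ for $t\le K^2$.*
2. *Suppose also that $f_*\Lambda^k\ge K^8$, and that $\Phi$ is satisfiable or the instance is bare. Then $q_{t_K}(z_3\le-cK^2)\ge0.99$.*

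*Proof.* Let $\bar u_t=\sup_{s\le t}|u_s|$, and note that $|u_0|\le1$. Until the end of Step 3, consider only times $t\le K^2$ with $\bar u_t\le K^{11}$. For such times the integrated drift in (9) is at most $2K^{13}$, so Gaussian tail bounds give $\mathbb P(\mathcal G_t^c)\le e^{-K^3}$.

*Step 1: the error is relative.* Let $\mu(t)=\mathbb E\zeta_t\in\mathbb R^3$. We claim that

$$
|u_t-\langle v,\mu(t)\rangle|\le CK^3\delta\,(\bar u_t+f_*).\tag{10}
$$

Let $\mathbb P^1$ be the law of $(\theta_0,\omega|_{[0,t]})$ in (9). Let $\mathbb P^0$ be the corresponding law with $b=0$ and $s_0=0$. Through (8), regard $X=\varphi(\theta_t)-\langle v,\zeta_t\rangle$ as a function of $(\theta_0,\omega)$.

Reflecting both arguments by $\iota$ changes the sign of $X$ and preserves $\mathbb P^0$ and $\mathcal G_t$. Hence $\mathbb E^0[X\mathbf 1_{\mathcal G_t}]=0$. On $\mathcal G_t$, Lemma 2 and the bound $|\varphi-\langle v,z\rangle|\le\delta^2\|z\|^3$ give $|X|\le CK^2\delta$. Since $\mathbb E^1X^2\le\mathrm{poly}(K)$,

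$$
|\mathbb E^1X|\le CK^2\delta\;\mathrm{TV}(\mathbb P^1,\mathbb P^0)+\mathrm{poly}(K)e^{-K^3/2}.
$$

The last term is at most $\delta f_*$. Next, apply Girsanov's and Pinsker's inequalities *conditionally on $\theta_0$*:

$$
\mathrm{TV}(\mathbb P^1,\mathbb P^0)\le s_0+\mathbb E\Big[\Big(\int_0^t\mathbb E\big[\|b_s\|^2\mid\theta_0\big]\mathrm ds\Big)^{1/2}\Big].
$$

By Lemma 2(2), the square root is at most

$$
CK\Big(\bar u_t+R^{-1}\mathbf 1\{\mathrm{sign}\,\xi_0\text{ satisfies }\Phi\}+e^{-K^2}+\mathbb P(\mathcal G_t^c\mid\theta_0)^{1/2}\Big).
$$

Its expectation is at most $CK(\bar u_t+f_*)$, which proves (10).

*Step 2: an equation for the mean.* Put

$$
f(t)=\mathbb E\sigma(\theta_t)/R,\qquad \tilde u_t=u_t\,\mathbb E\,\mathrm{sech}^2(\delta\langle v,z_t\rangle).
$$

Lemma 2 gives $0\le f\le f_*$ and $|\tilde u_t-u_t|\le\delta|u_t|$. Taking expectations in the equation for $\zeta$ gives

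$$
\dot\mu_1=-a\mu_1-\tfrac12\tilde u+f,\qquad\dot\mu_2=-\mu_2+\tfrac12\tilde u,\qquad\dot\mu_3=-\mu_3/K-K^{-5}\tilde u,\tag{11}
$$

with $\mu(0)=(s_0,0,0)$. In particular, $|\mu_3(t)|\le K^{-3}\bar u_t$. By (10), the remainder $r_t=\tilde u_t-\frac12(\mu_1-\mu_2)(t)$ therefore satisfies $|r_t|\le2K^{-8}(\bar u_t+f_*)$.

Write $w=(\mu_1,\mu_2)$. It follows that

$$
\bar u_t\le2\sup_{s\le t}\|w(s)\|+f_*,\qquad |r_t|\le CK^{-8}\Big(\sup_{s\le t}\|w(s)\|+f_*\Big),\tag{12}
$$

and that $\dot w=\mathsf M(t)w+fe_1+\frac{r}{2}(-1,1)^\top$.

*Step 3: upper bound.* Let

$$
\bar w(t)=s_0\Pi(t,0)e_1+\int_0^tf(s)\Pi(t,s)e_1\,\mathrm ds.
$$

This vector is entrywise nonnegative, and (4) gives $\|\bar w(t)\|\le CK^2f_*\Lambda_t$. With $Y_t=\sup_{s\le t}\|w(s)\|/\Lambda_s$, Duhamel's formula, (4) and (12) give

$$
\|w(t)-\bar w(t)\|\le CK^{-6}\Lambda_t(Y_t+f_*).
$$

Hence $Y_t\le CK^2f_*$, and

$$
\|w(t)-\bar w(t)\|\le CK^{-4}f_*\Lambda^k,\qquad\bar u_t\le CK^2f_*\Lambda^k\le CK^{10}.\tag{13}
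$$

By continuity, $\bar u_t$ does not reach $K^{11}$ on $[0,K^2]$. This proves the first assertion.

*Step 4: lower bound.* In the bare case, $s_0\ge f_*/2$. If $\Phi$ is satisfiable, then $p_\Phi\ge2^{-m}$, so $p_\Phi/R\ge f_*/2$. The signs and magnitudes of $\xi_0$ are independent, so the conditions on $\xi_0$ in Lemma 2(3) hold with probability at least $p_\Phi(1-25m/K^2)$. Thus $f\ge cf_*$ on $[1,2]$.

The entries of $\Pi(3,s)$ are at least $c$ for $s\in[0,2]$. In either case, therefore, both entries of $\bar w(3)$ are at least $cf_*$. Comparison with the Perron eigenvector of $P$ gives $\bar w_2\ge cf_*\Lambda^k$ on $[3+k,4+k]\subset[0,t_K]$.

Substitute $\tilde u=2(\dot\mu_2+\mu_2)$ into the last equation of (11) and integrate by parts:

$$
\mu_3(t)=-2K^{-5}\Big(\mu_2(t)+\big(1-\tfrac1K\big)\int_0^te^{-(t-s)/K}\mu_2(s)\,\mathrm ds\Big).
$$

Using $\bar w_2\ge0$, $e^{-t_K/K}\ge1/K$ and (13), we obtain

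$$
\mu_3(t_K)\le-2K^{-5}\big(cK^{-1}-CK^{-2}\big)f_*\Lambda^k\le-cK^2 .
$$

Finally, $\zeta_{3,t}$ is the sum of an $\mathcal N(0,K)$ variable and the contribution of $b$. On $\mathcal G_{K^2}$, that contribution is within $1$ of $\mu_3(t)$, because $\mathrm{sech}^2(\delta\langle v,z\rangle)\ge1-\delta$ there. On the same event, $|z_{3,t}-\zeta_{3,t}|\le1$. The second assertion follows. ∎

If $\Phi$ is satisfiable or the instance is bare, then $2^{-m}K^{-20}\le f_*\le2$. The least $k$ with $f_*\Lambda^k\ge K^8$ then lies in $\{1,\dots,\bar k\}$ and meets both hypotheses of Proposition 2. We call it the *critical* $k$.

## 4 LOWER BOUNDS

Let $x^\star=(e_{z_3},0)$, so that $h_\theta(x^\star)=\tanh z_3$.

### 4.1 Evaluation of the Duality Gap

**Theorem 1.** *Given $K\ge K_0$ and a 3-CNF formula $\Phi$ in $m\le\frac12K\log K$ variables, one can construct $O(m+\log K)$ instances in deterministic time $\mathrm{poly}(K)$. Each has dimension $m+5$, size $\mathrm{poly}(K)$, $L=C$ and $\alpha=c/K$. Moreover:*

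1. *If $\Phi$ is unsatisfiable, every instance satisfies*
$$
G(q_t)\le1/K\quad\text{and}\quad|h_{q_t}(x^\star)|\le1/K\qquad\text{for }\ C(m+\log K)\le t\le K^2 .
$$
2. *If $\Phi$ is satisfiable, some instance satisfies*
$$
G(q_t)\ge\Delta(q_t)\ge K\quad\text{for all }t\le t_K,\qquad\text{and}\qquad h_{q_{t_K}}(x^\star)\le-0.9 .
$$

By (3), all these instances have $\Delta(q_t)\le1/K$ once $t\ge CK\log K$. So the second case attains the a priori convergence time up to a constant factor.

*Proof.* Take the instances of Section 2.3 for $k=1,\dots,\bar k$. Proposition 1 gives their size and conditioning.

*Satisfiable case.* Take the critical $k$. Proposition 2(2) gives $h_{q_{t_K}}(x^\star)\le-0.9$. Testing against $(-z_3)_+$, it also gives $W_1(q_{t_K},\gamma)\ge cK^2$.

The optimum $q_*=p_{q_*}$ satisfies $\mathrm{LSI}(c/K)$. By the transport inequality and (1), $W_1(q,q_*)^2\le CK\Delta(q)$ for every $q$. Since $\Delta(\gamma)\le C\delta$, the triangle inequality yields $\Delta(q_{t_K})\ge cK^3\ge K$. Monotonicity extends this to earlier times.

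*Unsatisfiable case.* Here $f_*=e^{-K^2}$ and $\Lambda^k\le e^{CK\log K}$. Proposition 2(1) therefore applies for every $k$, and gives $|u_t|\le\delta$ on $[0,K^2]$.

Let $D_t=\nabla V_{q_t}(\theta_t)-\Sigma^{-1}\theta_t$ and $t_0=2T\log K$. On $\mathcal G_{K^2}$, Lemma 2 shows that the $z_3$ component of $D_t$ is at most $2\delta$ in absolute value. It also shows that for $t\ge t_0$ we have $|\tau_t|,|z_{3,t}|<S$, so that $\nabla W(\theta_t)=0$ and $\|D_t\|\le3\delta$.

In all cases $\|D_t\|\le\mathrm{poly}(K)+\|\theta_t\|$. Also $\mathbb E\|\theta_t\|^4\le\mathrm{poly}(K)$, because the drift is $-\theta$ plus a polynomially bounded term. So the complement of $\mathcal G_{K^2}$ contributes at most $\delta^2$ to $\mathbb E\|D_t\|^2$.

Let $H(t)=\mathrm{KL}(q_t\|\gamma)$, and let $H_3(t)$ be the divergence between their $z_3$ marginals. These marginals agree at time zero, so Girsanov's inequality gives $H_3(t)\le CK^2\delta^2$. The standard entropy dissipation identity and Young's inequality give

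$$
H'(t)\le-\tfrac12\mathbb E_{q_t}\Big\|\nabla\log\frac{q_t}\gamma\Big\|^2+\tfrac12\mathbb E\|D_t\|^2\le-\frac{H(t)-H_3(t)}T+\tfrac12\mathbb E\|D_t\|^2 .
$$

The second step uses the chain rule for $\mathrm{KL}$, and $\mathrm{LSI}(1/T)$ for $\gamma$ conditioned on $z_3$. Since $H(0)\le\mathrm{poly}(K)$, we get $H(t_0)\le\mathrm{poly}(K)$, and then

$$
H(t)\le\mathrm{poly}(K)\,e^{-(t-t_0)/T}+CK^2\delta^2\le\delta\qquad\text{for }CT\log K\le t\le K^2 .
$$

At these times, (7) gives $G(q_t)\le C\delta$. Pinsker's inequality and $h_\gamma(x^\star)=0$ give $|h_{q_t}(x^\star)|\le\sqrt{2\delta}$. Finally, $T\log K\le C(m+\log K)$. ∎

The randomized exponential time hypothesis asserts that 3-SAT in $m$ variables has no bounded-error algorithm running in time $2^{o(m)}$ (cf. Impagliazzo and Paturi, 2001).

**Corollary 1.** *Consider the problem of distinguishing $G(q_t)\le0.1$ from $\Delta(q_t)\ge10$, given an instance and an integer time $t$.*

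1. *The problem is NP-hard under polynomial-time Turing reductions, even when the size, $\kappa$ and $t$ are polynomial in the dimension.*
2. *Under the randomized exponential time hypothesis, it has no algorithm running in time $\kappa^{o(\kappa)}\,\mathrm{poly}(\mathrm{size}+t)$.*
3. *Both statements also hold for estimating a prediction $h_{q_t}(x)$ within $1/3$.*
4. *Let $t_*$ be the first time at which $G(q_t)\le1$, and fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm running in time $\mathrm{poly}(\mathrm{size}+\kappa)$ outputs, with probability $2/3$, a time $\hat t\le\kappa^{1-\epsilon}t_*$ such that $\Delta(q_{\hat t})\le1$.*

*Proof.* For the first three statements, choose $K$ with $K\log K=\Theta(m)$ and $t_K\ge C(m+\log K)$. Run the algorithm at $t=t_K$ on every instance of Theorem 1, enforcing its time bound and amplifying its success probability if it is randomized. If $\Phi$ is unsatisfiable, every answer indicates the first case of the theorem. Otherwise at least one answer indicates the second case. A running time of $\kappa^{o(\kappa)}\mathrm{poly}(K)$ is $2^{o(m)}$.

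For the last statement, take $K=\lceil m^{2/\epsilon}\rceil$. If $\Phi$ is unsatisfiable, every valid output satisfies $\hat t\le CK^{1-\epsilon}(m+\log K)<t_K$ for large $m$. If $\Phi$ is satisfiable, some instance forces $\hat t>t_K$. ∎

### 4.2 Approximation by Finitely Many Neurons

The next result needs no complexity assumption.

**Theorem 2.** *For every $K\ge K_0$, there is an instance of dimension $4$, size $\mathrm{poly}(K)$ and condition number $\kappa\le CK$ such that*

$$
\big|\mathbb E\,h_{\Theta_{t_K}}(x^\star)-h_{q_{t_K}}(x^\star)\big|\ge\tfrac12\qquad\text{for every width }M\le K^{K/3}.
$$

*Proof.* Take the bare instance with $m=\lfloor\frac12K\log K\rfloor$ and the critical $k$. Proposition 2 gives $h_{q_{t_K}}(x^\star)\le-0.9$.

Without the source input, the width-$M$ dynamics commutes with the simultaneous reflection of all neurons. If it is started with $s_0=0$, its expected prediction at $x^\star$ is therefore zero at all times.

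The initial laws for $s_0=2^{-m}$ and $s_0=0$ have divergence $M4^{-m}/2$. Data processing and Pinsker's inequality give $|\mathbb Eh_{\Theta_t}(x^\star)|\le2^{-m}\sqrt M$. This is at most $2^{-m/2}$, because $K^{K/3}\le2^m$. ∎

The error is a bias, so averaging independent networks does not reduce it. The same proof applies when the finite network is trained by noisy gradient descent with any step size.

The exponent is optimal. The following bound is the interpolation argument of Chen et al. (2022), combined with the estimate of Nitanda et al. (2025). It is proved in Appendix A.3.

**Proposition 3.** *For any instance, any input $x$ with $\|\bar x\|\le1$ and any $\epsilon\in(0,\frac12]$, every width $M\ge(\mathrm{size}/\epsilon)^{C\kappa}$ satisfies*

$$
\sup_{t\ge0}|\mathbb Eh_{\Theta_t}(x)-h_{q_t}(x)|\le\epsilon.
$$

## CONCLUSION

Convexity and a uniform log-Sobolev inequality make the optimum of a mean field network accessible at a cost polynomial in $\kappa$. They do not do the same for the trajectory. Its duality gap is NP-hard to evaluate, and following its predictions can require width $\kappa^{\Theta(\kappa)}$. Polynomial guarantees for the trajectory therefore need further assumptions.

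Our examples are worst-case. They use neurons with fixed offsets and an anisotropic Gaussian initialization. The hardness concerns the continuous-time mean field law $q_t$, and does not rule out certificates for the output of a finite network. We leave open whether the same amplification occurs for natural data distributions.

# Appendix

## A OMITTED PROOFS

### A.1 Functional Inequalities

We use the following standard facts. For the first four, see Bakry et al. (2014).

- **Bakry–Émery.** If $\nabla^2V\succeq\alpha I$, then $\pi\propto e^{-V}$ satisfies $\mathrm{LSI}(\alpha)$.
- **Holley–Stroock.** Adding a function bounded by $B$ to the potential reduces the LSI constant by at most a factor $e^{4B}$.
- **Concentration and transport.** Under $\mathrm{LSI}(\alpha)$, $\mathbb E_\pi e^{f-\mathbb E_\pi f}\le e^{\mathrm{Lip}(f)^2/(2\alpha)}$ and $W_1(q,\pi)^2\le\frac2\alpha\mathrm{KL}(q\|\pi)$.
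- **Rothaus.** $\mathrm{Ent}(g^2)\le\mathrm{Ent}((g-\mathbb Eg)^2)+2\mathrm{Var}(g)$.
- **Girsanov.** For adapted $b$, the divergence of the law of $\sqrt2B+\int b$ from that of $\sqrt2B$ on $[0,t]$ is at most $\frac14\mathbb E\int_0^t\|b_s\|^2\mathrm ds$.

The next lemma allows a large perturbation on a very unlikely set. It is in the spirit of Aida and Shigekawa (1994).

**Lemma A.** *Let $\pi_0$ satisfy $\mathrm{LSI}(\alpha_0)$. Let $W$ be smooth and supported in $\Omega$, with $|W|\le B_0$ and $\|\nabla W\|\le B_1$. Put $s=2(B_0+B_1^2/\alpha_0)$. If $e^s\pi_0(\Omega)\le\frac1{20}$, then $\pi\propto e^{-W}\pi_0$ satisfies $\mathrm{LSI}(\alpha_0/21)$.*

*Proof.* Let $Z=\mathbb E_{\pi_0}e^{-W}$, so that $\log Z\le\frac1{20}$. Take $g$ with $\mathbb E_\pi g^2=1$, and put

$$
\tilde g=ge^{-W/2}Z^{-1/2},\qquad \mathcal E=\mathbb E_\pi\|\nabla g\|^2,\qquad I=\mathbb E_\pi[g^2\mathbf 1_\Omega].
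$$

The LSI for $\pi_0$ and the variational formula for entropy give

$$
\mathrm{Ent}_{\pi_0}(\tilde g^2)\le\frac4{\alpha_0}\mathcal E+\frac{B_1^2}{\alpha_0}I,\qquad
sI\le\mathrm{Ent}_{\pi_0}(\tilde g^2)+\log\big(1+e^s\pi_0(\Omega)\big).
$$

Hence $\frac s2I\le\frac4{\alpha_0}\mathcal E+\frac1{20}$, and

$$
\mathrm{Ent}_\pi(g^2)=\mathrm{Ent}_{\pi_0}(\tilde g^2)+\mathbb E_\pi[g^2W]+\log Z\le\frac4{\alpha_0}\mathcal E+\frac s2I+\frac1{20}.
$$

By homogeneity, $\mathrm{Ent}_\pi(g^2)\le\frac8{\alpha_0}\mathcal E+\frac1{10}\mathbb E_\pi g^2$ for every $g$.

If $\pi(g\ne0)\le\frac12$, Jensen's inequality gives $\mathrm{Ent}_\pi(g^2)\ge(\log2)\,\mathbb E_\pi g^2$, and so $\mathbb E_\pi g^2\le\frac{16}{\alpha_0}\mathcal E$. Apply this to the positive and negative parts of $g$ minus its median. This gives $\mathrm{Var}_\pi(g)\le\frac{16}{\alpha_0}\mathcal E$ for every $g$. Rothaus's inequality now yields $\mathrm{Ent}_\pi(g^2)\le\frac{42}{\alpha_0}\mathcal E$. ∎

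### A.2 Motion of a Single Neuron

*Proof of Lemma 2.* Consider the scalar equation $\mathrm dy=-\mathsf c(s)y\,\mathrm ds+\mathrm d\omega_s$ with $y_0=0$, where $\mathsf c$ is either a constant in $[0,1]$ or the function $a$. Integration by parts and (4) give $|y_s|\le C\sup|\omega|\le CK^{14}$. An additional drift bounded by $\eta$ changes the solution by at most $CK^2\eta$ on $[0,K^2]$.

We argue up to the first exit from the box

$$
|\tau|\le2KS,\qquad |o|\le R^2,\qquad\|\xi\|_\infty\le RS,\qquad\|z\|_\infty\le R,
$$

in which every cutoff $\chi$ equals one.

*Clock and assignment.* By (5), the drifts of $\tau$ and $\xi_i$ are within $1$ of $-\tau/T$ and $-\xi_i$. Hence

$$
|\tau_s-KSe^{-s/T}|\le CK^{14},\qquad|\xi_{s,i}-e^{-s}\xi_{0,i}|\le CK^{14}\le S/2 .\tag{14}
$$

As functions of $\tau$, extended by constants to $\tau\le0$, both $a(\vartheta)$ and $\rho(\vartheta)$ are $(CK/S)$-Lipschitz. At $\tau=KSe^{-s/T}$ they equal $a(s)$ and $\rho(s)$. At $\tau_s$ they are therefore within $R^{-5}$ of these values.

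*Amplifier.* The drift of $z$ differs from $-\mathrm{diag}(a(s),1,1/K)z$ by at most $R^{-4}+\delta\le2\delta$. So $\|z_s-\zeta_s\|\le CK^2\delta$ and $\|z_s\|\le CK^{14}$.

*Detector.* The drift of $o$ is within $1$ of $-o+RK^2\rho(s)(1-N_\Phi(\xi_s))$. Thus

$$
o_s=RK^2\int_0^se^{-(s-s')}\rho(s')\big(1-N_\Phi(\xi_{s'})\big)\,\mathrm ds'+O(K^{14}),\tag{15}
$$

and $|o_s|\le CRK^6$.

These bounds keep the path strictly inside the box, so there is no exit. This proves the first assertion.

Suppose the signs of $\xi_0$ falsify a clause. By (14), every literal of that clause has $\pm\xi_{s,i}/S\le\frac12$, so $N_\Phi(\xi_s)\ge1$ throughout. Since $\rho\ge0$, equation (15) gives $o_s+z_{1,s}\le CK^{14}\le R$. Hence $\sigma(\theta_s)\le\mathrm{sech}^2(K^2-1)\le e^{-K^2}$.

Under the hypotheses of the third assertion, every clause has a literal with $\pm\xi_{s',i}/S\ge25e^{-2}-\frac12>2$ for all $s'\le s$. So $N_\Phi=0$ on $[0,s]$. On that interval $\rho=\psi+\psi'$, and the integral in (15) equals $\psi(s)=1$. The argument of $\mathrm{sech}^2$ is then $O(K^{14}/R)$, which gives $\sigma(\theta_s)\ge\frac12$. ∎

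### A.3 Upper Bound on the Width

*Proof of Proposition 3.* The loss is 1-smooth and the neuron is bounded by one. In our units, Theorem 1, Example 1 and Lemma 2 of Nitanda et al. (2025) give

$$
\frac1M\mathrm{KL}\big(\mathrm{Law}(\Theta_t)\,\|\,q_*^{\otimes M}\big)\le\frac C{\lambda M}+e^{-2\alpha_Mt}\Delta^{(M)},\qquad\alpha_M\ge\alpha e^{-C/(\lambda M)} .
$$

Here $\Delta^{(M)}$ is $\Delta(q_0)$ with the loss of $h_{q_0}$ replaced by the expected loss of $h_{\Theta_0}$. By smoothness, $\Delta^{(M)}\le\Delta(q_0)+1/(\lambda M)$.

The left side bounds the divergence of the law of one neuron from $q_*$. Let $M\ge C/(\lambda\epsilon^2)$ and

$$
t_1=\alpha^{-1}\log\big(C(1+\Delta(q_0))/\epsilon^2\big).
$$

Pinsker's inequality, (1) and (3) then prove the claim for $t\ge t_1$.

For $t\le t_1$, couple the neurons to independent copies $\bar\theta_r$ of (2) with the same initial values and noise. The empirical predictions of these copies have standard deviation at most $M^{-1/2}$. Hence $e(t)=\mathbb E\|\theta_{r,t}-\bar\theta_{r,t}\|$ satisfies

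$$
e(t)\le\int_0^t\Big(2L\,e(s)+\frac{\max_i\|\bar x_i\|}{\lambda\sqrt M}\Big)\mathrm ds .
$$

By Grönwall's inequality, $e(t)\le\mathrm{size}^2\,e^{2Lt_1}/\sqrt M$. Since $e^{2Lt_1}=(C(1+\Delta(q_0))/\epsilon^2)^{2\kappa}$, this is at most $\epsilon$ for the stated $M$. The function $\theta\mapsto h_\theta(x)$ is 1-Lipschitz, which completes the proof. ∎

## B ADDITIONAL DETAILS

### B.1 Computation of the Training Set

*Proof of Lemma 1.* We make five successive approximations. In each, the new parameters can be chosen polynomial or inverse polynomial in $X$ so that the $C^2$ error is at most $1/(5X)$.

*Localizing the ridge profiles.* Let $f_1(\theta)=\mathbb Ef((1+\eta Z)\theta)$, where $Z\sim\mathcal N(0,1)$ is a scalar. The map $s\mapsto f(s\,\cdot)$ is $\mathrm{poly}(X)$-Lipschitz from $[\frac12,\frac32]$ to $C^2$, and its norm is at most $CX(1+s^2)$ for all $s$. So $\|f_1-f\|_{C^2}\le\mathrm{poly}(X)\,\eta$. By Fourier inversion,

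$$
f_1(\theta)=\int\mathrm{Re}\big[\hat f(\varpi)\,\Gamma(\langle\varpi,\theta\rangle)\big]\,\mathrm d\varpi,\qquad\Gamma(t)=e^{it-\eta^2t^2/2}.
$$

The derivatives of $\Gamma$ of order at most three are bounded by $Ce^{-\eta^2t^2/4}$.

*Truncating the frequencies.* We have $|\hat f(\varpi)|\le\mathrm{poly}(X)(1+\|\varpi\|)^{-8}$ and $\|\nabla\hat f\|\le\mathrm{poly}(X)$. Since $r\le5$, restricting the integral to $[-N,N]^r$ costs at most $\mathrm{poly}(X)/N$ in $C^2$.

*Discretizing the frequencies.* Replace the integral by a Riemann sum of rational mesh $h$, and write $P_0$ for quantities polynomial in $X$, $N$ and $1/\eta$. The $\theta$-derivatives of the integrand of order at most two are $P_0(1+\|\theta\|)$-Lipschitz in $\varpi$. So for $\|\theta\|\le h^{-1/2}$, the error is at most $P_0h^{1/2}$.

For $\|\theta\|>h^{-1/2}$, choose $j$ with $|\theta_j|\ge\|\theta\|/\sqrt r$. Both the integral and the Riemann sum of $e^{-\eta^2\langle\varpi,\theta\rangle^2/4}$ in the variable $\varpi_j$ are at most $h+C/(\eta|\theta_j|)$. So both functions, with their first two derivatives, are at most $P_0h^{1/2}$ in this region. The error is therefore uniformly small on $\mathbb R^r$.

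*Replacing each profile by tanh neurons.* The convolution of $\Gamma$ with the probability density $\frac1{2\eta'}\mathrm{sech}^2(\cdot/\eta')$ is within $C\eta'$ of $\Gamma$ in $C^2$. By integration by parts, it equals

$$
\frac12\int\Gamma'(s)\tanh\Big(\frac{t-s}{\eta'}\Big)\mathrm ds .
$$

Truncate this integral and replace it by a Riemann sum with rational nodes. The integrand and its first two $t$-derivatives have Gaussian tails and polynomial Lipschitz constants in $s$, uniformly in $t$. So polynomially many nodes suffice.

*Rounding.* We now have $\mathrm{poly}(X)$ neurons whose inner parameters are rational and polynomially bounded. Compute their outer coefficients to accuracy $\nu$ by quadrature, which takes polynomial time because $r\le5$, and round them to multiples of $\nu$. The $C^2$ error is at most $\mathrm{poly}(X)\,\nu$. Repeating each neuron the corresponding number of times gives the stated form. ∎
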